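\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}

\newcommand{\one}{\mathbf{1}}
\newcommand{\Off}{\mathcal{O}}
\newcommand{\On}{\mathcal{C}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\busy}{\operatorname{busy}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\per}{\operatorname{per}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Complexity Dichotomy for Multi-Channel Multiple Access\\ Beyond Reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neely found the exact steady state of a multi-channel access point shared by non-persistent users and reversible three-state persistent users, and asked whether exact analysis is possible without reversibility. This paper treats persistent users with any finite-state behavior that satisfies two mild recurrence assumptions. One linear condition on a single user, called balance, decides the question. If all users are balanced, the steady state has product form and can be computed exactly in polynomial time. Conversely, fix any unbalanced user model, any number of channels, and any success probability function, all with rational data. For systems made of rescaled copies of that model and arbitrarily many non-persistent classes, it is \#P-hard to compute a steady state probability to a requested number of bits. For heterogeneous users who follow the idle--waiting--transmitting cycle that prompted Neely's question, throughput is \#P-hard in the same sense, even without non-persistent users. These results concern exponentially small errors and do not exclude coarser approximations.
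\end{abstract}

\section{Introduction}

Consider an access point whose $m$ channels each carry one file at a time. An access attempt made while $b$ channels are busy succeeds with probability $\theta(b)$, where
\begin{equation}\label{eq:theta}
0<\theta(b)\leq 1 \quad \mbox{for } 0\leq b<m, \qquad \theta(m)=0.
\end{equation}
For example, scanning $s$ randomly chosen channels gives $\theta(b)=1-\binom{b}{s}/\binom{m}{s}$. Non-persistent users arrive in $k$ Poisson streams and make one attempt each. There are also $n$ persistent users, who remain in the system and keep generating attempts. The resulting continuous time Markov chain (CTMC) has exponentially many states.

Neely \cite{neely} solved this chain when each persistent user moves among the states Idle, Waiting and Transmitting in the pattern $I\leftrightarrow W\leftrightarrow T$. His main theorem shows that the chain is reversible and has a product form, from which he computes throughput and success probabilities in polynomial time. He observed that reversibility fails for the cycle $I\to W\to T\to I$, which resembles the model of \cite{nsy}, and left open whether exact steady state behavior can be obtained in non-reversible cases. The goal here is to determine which user models allow it.

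First, this paper extends the product form to \emph{balanced} users with any finite number of states. Informally, a user is balanced if, averaged over the attempts it makes while blocked, a success and a failure leave it in the same distribution of states. Balanced users need not be reversible. When non-persistent traffic is present, balance is also necessary for the product form (Theorem \ref{thm:product}).

Next comes the main result (Theorem \ref{thm:main}). Fix $m$, a rational $\theta$, and \emph{any} unbalanced user model with rational rates that satisfies the recurrence assumptions of Section \ref{sec:model}. Allow each persistent user to run this model with its own activity speed and file size, and allow any number of non-persistent classes. Then computing a steady state probability to $P$ bits is \#P-hard. Thus, unless every \#P problem can be solved in polynomial time, no exact polynomial-time method, of product form or otherwise, covers such a family.

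The success probability of non-persistent users is also \#P-hard under an explicit nondegeneracy condition. This leads to a complete classification for users who forget their past at each attempt. The problem is easy if the wait after a failure and the wait after a completed file have the same distribution, and \#P-hard otherwise (Corollary \ref{cor:renewal}). The cycle $I\to W\to T\to I$ is on the hard side, and its throughput remains hard when there are no non-persistent users (Corollary \ref{cor:cycle}).

\subsection{Related work}

The closest work is \cite{neely}. Product forms without reversibility are classical consequences of partial balance \cite{kelly} and of jump-over blocking, where a blocked customer continues as if it had been served \cite{vandijk}. Bonald \cite{bonald-erlang}\cite{bonald-survey} shows that Erlang-type formulas survive for session traffic when users react suitably to blocking. Theorem \ref{thm:product} belongs to this tradition and no novelty is claimed for its method. The contribution is the matching hardness result for every unbalanced model.

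Unbalanced systems include retrial queues, whose multiserver versions are usually studied numerically or asymptotically (see the survey \cite{phung}). Mean field approximations are given for multi-channel access in \cite{nsy}, and with error bounds for heterogeneous populations in \cite{allmeier}\cite{ying}. These works do not decide whether efficient exact computation is possible.

Louth, Mitzenmacher and Kelly \cite{lmk} prove that exact blocking probabilities are \#P-complete for general loss networks. Those networks have a product form, and the hard instance is encoded in the routes and links. Here there is one access point, possibly with one channel, and the instance is encoded in the arrival rates. The proof reduces from the permanent \cite{valiant}. It uses the standard perturbation series for steady state vectors \cite{schweitzer} and the familiar technique of polynomial interpolation in counting reductions.

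\section{Balanced users}

\subsection{Markov chain model}\label{sec:model}

Non-persistent class $i\in\{1,\ldots,k\}$ has arrival rate $\lambda_i>0$ and exponential service rate $\mu_i>0$. Define $\rho_i=\lambda_i/\mu_i$ and $\rho=\sum_i\rho_i$. The value $k=0$ is allowed. Distributions are row vectors and $\one$ is a column of ones.

A persistent user has a finite set $\Off$ of \emph{off} states and a finite set $\On$ of \emph{on} states. It holds one channel while it is on. Its \emph{type} consists of the following data.
\begin{itemize}
\item A generator $E$ on $\Off$ describes \emph{silent} moves, which involve no attempt.
\item In state $a\in\Off$ the user makes attempts at rate $d(a)\geq0$. A success leads to $c\in\On$ with probability $U(a,c)/d(a)$, and a failure leads to $a'\in\Off$ with probability $F(a,a')/d(a)$. The matrices $U,F$ are nonnegative and $U\one=F\one=d$.
\item An invertible subgenerator $S$ describes moves within $\On$. A nonnegative matrix $R$ gives the rates from $\On$ to $\Off$, and $S\one+R\one=0$.
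\end{itemize}
Define $G=E+F-\diag(d)$, the generator of a user whose attempts all fail. While the other users hold $b$ channels, the user has generator $Q(\theta(b))$, where
$$Q(t)=\begin{bmatrix}G-tF & tU\\ R& S\end{bmatrix}.$$
All types are assumed to satisfy:
\begin{itemize}
\item[(A1)] Under $Q(1)$, some off state $o$ can be reached from every state.
\item[(A2)] $G$ has a unique steady state distribution $p$, and $pd>0$.
\end{itemize}
By (A2), silent moves lead from every off state to a state with $d(a)>0$.

The system state is $w=(x;a)$, where $x_i$ counts the class $i$ transmissions and $a_j$ is the state of persistent user $j$. The number of busy channels, $\busy(w)$, is at most $m$. Every state can reach $(0;o_1,\ldots,o_n)$: let all transmissions end, and then apply (A1) to one user at a time. Hence there is a unique steady state distribution $\pi$. The success probability of non-persistent users is
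$$\phi_0=\sum_w\pi(w)\theta(\busy(w)).$$

For each type define
\begin{equation}\label{eq:J}
V=(-S)^{-1},\qquad J=UVR-F,\qquad h=UV\one .
\end{equation}
The matrix $VR$ gives the off state in which a transmission ends. So $VR\one=\one$ and $J\one=0$. The number $h(a)$ is the attempt rate in state $a$ times the mean length of the resulting transmission. The type is \emph{balanced} if
$$pJ=0.$$
The users of \cite{neely} are in state $W$ after a failure and also after a completed file, so they have $J=0$.

\subsection{Steady state probabilities}

Define $\Phi(b)=\prod_{r=0}^{b-1}\theta(r)$, so that $\Phi(0)=1$ and $\Phi(m+1)=0$. Consider distributions of the form
\begin{equation}\label{eq:product}
\pi(x;a)=\frac{\Phi(\busy(x;a))}{Z}\prod_{i=1}^k\frac{\rho_i^{x_i}}{x_i!}\prod_{j=1}^n\omega_j(a_j),
\end{equation}
where $\omega_j$ is a nonnegative vector on $\Off_j\cup\On_j$ and $Z$ is a normalizing constant.

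\begin{thm}\label{thm:product}
Let the persistent users have arbitrary, possibly different, types.

a) If all types are balanced, then \eqref{eq:product} holds with $\omega_j=(p_j,\;p_jU_jV_j)$.

b) If $k\geq1$ and \eqref{eq:product} holds for some vectors $\omega_j$, then all types are balanced.
\end{thm}

\begin{IEEEproof}
Any distribution \eqref{eq:product} satisfies detailed balance for the non-persistent transitions. These can therefore be dropped from the global balance equations.

To prove (a), fix user $j$ and the states of all other users, who hold $b$ channels. Put $t=\theta(b)$ and omit the index $j$. As a function of $a_j$, the mass \eqref{eq:product} is proportional to $(p,\,tpUV)$, and
$$(p,\;tpUV)\,Q(t)=(pG+tpJ,\;\;tpU+tpUVS)=0.$$
So the transitions of each user contribute zero net flow to every state.

To prove (b), write $\omega_j=(y_j,z_j)$. Since $\pi(0;o_1,\ldots,o_n)>0$, we can scale so that $y_j\one=1$. Equating the long term rates at which user $j$ takes and releases a channel, and using $\Phi(b+1)=\Phi(b)\theta(b)$, gives $y_jd_j=z_jR_j\one$. Thus $z_jR_j-y_jF_j$ has sum zero, as does $y_jG_j$. In states with $b$ non-persistent transmissions and all persistent users off, global balance reads
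$$\sum_{j=1}^n\big[y_jG_j+\theta(b)(z_jR_j-y_jF_j)\big](a_j)\prod_{l\neq j}y_l(a_l)=0.$$
Summing over all $a_l$ with $l\neq j$ shows that each bracket is zero. The case $b=m$ gives $y_j=p_j$. The case $b=m-1$ then gives $z_jR_j=p_jF_j$.

Now consider states with $m-1$ non-persistent transmissions in which user $j$ is on. The other persistent users contribute $p_lG_l=0$, so global balance gives $p_jU_j+z_jS_j=0$. Hence $z_j=p_jU_jV_j$ and $p_jJ_j=z_jR_j-p_jF_j=0$.
\end{IEEEproof}

\begin{cor}\label{cor:easy}
If all types are balanced and all data are rational, then any given state probability, the throughput $\gamma_j$ of each persistent user, and $\phi_0$ can be computed exactly in time polynomial in the input size (with $\theta$ given as a table).
\end{cor}

\begin{IEEEproof}
Let $c_b$ be the coefficient of $z^b$ in $e^{\rho z}\prod_{l}(1+zp_lh_l)$. Let $c_{j,b}$ be the same coefficient with the factor $l=j$ removed. Summing \eqref{eq:product} gives
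$$Z=\sum_{b=0}^m\Phi(b)c_b,\qquad \phi_0=\frac1Z\sum_{b=0}^m\Phi(b+1)c_b,\qquad \gamma_j=\frac{p_jd_j}{Z}\sum_{b=0}^m\Phi(b+1)c_{j,b}.$$
These require only linear algebra on each type and products of polynomials truncated at degree $m$.
\end{IEEEproof}

\section{Unbalanced users}

\subsection{Solution complexity}

Fix $m\geq1$, a rational function table $\theta$ that satisfies \eqref{eq:theta}, and a type $\tau$ with rational rates. For $\sigma,\eta>0$, let $\tau(\sigma,\eta)$ be the type obtained by multiplying $E,d,U,F$ by $\sigma$ and dividing $S,R$ by $\eta$. Thus $\sigma$ is an activity speed and $\eta$ is a file size. This scaling does not affect balance.

A \emph{$\tau$-system} has any number of non-persistent classes and any number of persistent users of types $\tau(\sigma_j,\eta_j)$, with rational parameters written in binary. Consider two problems whose input includes a $\tau$-system and an integer $P$ written in unary:
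\begin{itemize}
\item \textsc{State}: Given also a state $w$, compute $\pi(w)$ to within $2^{-P}$.
\item \textsc{Success}: Compute $\phi_0$ to within $2^{-P}$.
\end{itemize}
The outputs are short, so any difficulty is not caused by the length of an exact answer. Define the \emph{response} of $\tau$ by
\begin{equation}\label{eq:response}
f(t)=pJe^{tG}h,\qquad t\geq0.
\end{equation}
It measures how replacing one failure by a success changes the load that a blocked user offers afterwards. Balanced types have $f\equiv0$.

\begin{thm}\label{thm:main}
For every such $m$, $\theta$ and $\tau$:

a) If $\tau$ is balanced, then \textsc{State} and \textsc{Success} can be solved exactly in polynomial time.

b) If $\tau$ is not balanced, then \textsc{State} is \#P-hard.

c) If $f\not\equiv0$, then \textsc{Success} is \#P-hard.

Hardness is with respect to polynomial-time Turing reductions.
\end{thm}

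Part (a) follows from Corollary \ref{cor:easy}. For the rest of this section $\tau$ is unbalanced. We use Valiant's theorem \cite{valiant} that computing the permanent $\per(A)$ of a $q\times q$ matrix $A$ of zeros and ones is \#P-hard. We can assume $A$ has no zero row. The notation $\poly(\cdot)$ denotes polynomials that depend only on $m,\theta,\tau$.

The idea is as follows. Under heavy non-persistent traffic, the persistent users are nearly always blocked and evolve almost independently. Expanding the steady state in their rare successes gives a sum over walks on the eigenvalues of their joint generator. The non-persistent arrival rates determine a weight for each eigenvalue. These weights can be chosen so that the surviving walks count permutations.

\subsection{Reduction to one channel}

Define $\vartheta=\theta(m-1)>0$. A \emph{single-channel system} has one channel, and an attempt succeeds with probability $\vartheta$ when that channel is free. The next lemma fills the other $m-1$ channels with very long files.

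\begin{lem}\label{lem:one}
Take a single-channel system with rational data, description length $n_0$, and steady state expectation $\mathbb{E}_1$. Form an $m$-channel system with function $\theta$ by adding $m-1$ users of type $\tau(1,1/\delta)$, where $0<\delta\leq1$. Let $\Ev$ be the event that all added users are on. For every function $\xi$ of the single-channel state with $|\xi|\leq1$,
$$\mathbb{P}[\Ev^c]+\big|\mathbb{E}[\xi1_{\Ev}]-\mathbb{E}_1[\xi]\big|\leq\delta\,2^{\poly(n_0)}.$$
\end{lem}

\begin{IEEEproof}
Suppose a CTMC has total rates at most $\Lambda_+$, and from each state a path of at most $\ell$ transitions, each of rate at least $\Lambda_-$, leads to a target set. By uniformization, the mean hitting time is at most $(\ell/\Lambda_+)(\Lambda_+/\Lambda_-)^\ell$.

Apply this to the single-channel system with target $(0;o_1,\ldots,o_n)$, and to the larger system with target $\Ev$. In the second case, let the original users finish their transmissions, and then let each added user that is off move silently and make a successful attempt. No rate on this path involves $\delta$. So all these mean hitting times are at most some $K=2^{\poly(n_0)}$. After enlarging $K$, the rate of leaving $\Ev$ from any of its states is at most $\delta K$.

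Let $\mathbf{Q}_1$ and $\mathbf{Q}$ be the generators of the two systems, and let $t(w)$ be the mean hitting time of $\Ev$. Then $\mathbf{Q}t=-1$ outside $\Ev$ and $\mathbf{Q}t\leq\delta K^2$ on $\Ev$. Since $\mathbb{E}[\mathbf{Q}t]=0$, we have $\mathbb{P}[\Ev^c]\leq\delta K^2$.

In the single-channel system, let $\hat\xi(w)$ be the expected integral of $\xi-\mathbb{E}_1[\xi]$ until the target is hit from $w$. It solves the Poisson equation
\begin{equation}\label{eq:poisson}
\mathbf{Q}_1\hat\xi=\mathbb{E}_1[\xi]-\xi,\qquad |\hat\xi|\leq2K.
\end{equation}
On $\Ev$ the original users move according to $\mathbf{Q}_1$. So $\mathbf{Q}(\hat\xi1_\Ev)$ equals $(\mathbb{E}_1[\xi]-\xi)1_\Ev$ plus terms from transitions into and out of $\Ev$. The steady state flows in these two directions are equal and at most $\delta K$. Taking expectations gives $|\mathbb{E}[(\xi-\mathbb{E}_1[\xi])1_\Ev]|\leq4\delta K^2$.
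\end{IEEEproof}

Choose $\delta=2^{-P-\poly(n_0)}$. An $m$-channel oracle for either problem then solves its single-channel version. For \textsc{State}, one sums over the $|\On|^{m-1}$ on states of the added users, which is a constant number of queries. It therefore suffices to treat one channel.

\subsection{Steady state equations for one channel}

Give user $j$ the type $\tau(\sigma_j,\eta)$, where $\sigma_1,\ldots,\sigma_n$ are positive integers. Take $D$ non-persistent classes with
$$\mu_i=i,\qquad \lambda_i=\frac{\hat\lambda_i}{\vartheta\epsilon},\qquad i\in\{1,\ldots,D\},$$
where $\epsilon,\hat\lambda_i>0$. A superscript $(j)$ means that a matrix acts on the $j$th factor of a Kronecker product. Define
\begin{align*}
\bG&=\sum_j\sigma_jG^{(j)},&\bG_{-j}&=\bG-\sigma_jG^{(j)},\\
H&=\sum_j\sigma_j\,\one\otimes\cdots\otimes h\otimes\cdots\otimes\one,&\psi(z)&=\sum_{i=1}^D\frac{\hat\lambda_iz}{i-z},
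\end{align*}
with $h$ in position $j$. Also define
\begin{align}
M(\eta)&=\bG+\vartheta\sum_j\sigma_j\Big[U^{(j)}\big(-S^{(j)}-\eta\bG_{-j}\big)^{-1}R^{(j)}-F^{(j)}\Big]\nonumber\\
&=\bG+\vartheta\sum_j\sigma_j\sum_{r\geq0}\eta^rX_r^{(j)}\bG_{-j}^{\,r},\label{eq:M}
\end{align}
where $X_0=J$ and $X_r=UV^{r+1}R$ for $r\geq1$. The series is valid for small $|\eta|$.

\begin{lem}\label{lem:free}
Let $y$ be the steady state distribution on $\Off^n$ given that the channel is free. Then
\begin{equation}\label{eq:free}
y\big(\psi(\bG)+\epsilon M(\eta)\big)=0,\qquad \frac{\phi_0}{\vartheta}=\mathbb{P}[\mbox{free}]=\frac{1}{1+\vartheta\rho+\vartheta\eta\,yH}.
\end{equation}
\end{lem}

\begin{IEEEproof}
Divide $\pi$ by $\mathbb{P}[\mbox{free}]$. Let $y_i'$ and $y_j''$ be its restrictions to the states where the channel is held by class $i$ and by user $j$, respectively. The balance equations for those states give
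$$y_i'=\vartheta\lambda_i\,y(i-\bG)^{-1},\qquad y_j''=\vartheta\sigma_j\eta\,yU^{(j)}\big(-S^{(j)}-\eta\bG_{-j}\big)^{-1}.$$
The balance equations for the free states are
$$y\Big(\bG-\vartheta\sum_j\sigma_jF^{(j)}-\vartheta\sum_i\lambda_i\Big)+\sum_i i\,y_i'+\frac1\eta\sum_jy_j''R^{(j)}=0.$$
Substitution gives the first claim. Since $G\one=0$, we have $y_i'\one=\vartheta\rho_i$ and $\sum_jy_j''\one=\vartheta\eta\,yH$, which gives the second.
\end{IEEEproof}

By (A2), zero is a simple eigenvalue of $G$ and all other eigenvalues have negative real part. There is at least one other eigenvalue, because $pJ$ is a nonzero vector with sum zero. Let $\mathbb{K}$ be the number field generated by these eigenvalues. It is fixed, so exact linear algebra over $\mathbb{K}$ takes polynomial time. Define
$$\chi(z)=\prod_{(s_\kappa)}\Big(z-\sum_{\kappa}s_\kappa\kappa\Big)^{n|\Off|}.$$
Here $\kappa$ runs over the distinct nonzero eigenvalues of $G$, and the product is over all nonzero integer tuples with $0\leq s_\kappa\leq\sum_j\sigma_j$. By symmetry $\chi$ has rational coefficients. Its roots have negative real part. We take $D=\deg\chi$, which is polynomial in $n$ and $\sum_j\sigma_j$.

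Let $\Pi=(\one p)^{\otimes n}$. Every nonzero eigenvalue of $\bG$ is a root of $\chi$, and its Jordan blocks have size at most $n|\Off|$. Hence $\chi(\bG)(\mathrm{Id}-\Pi)=0$, and for each polynomial $g$ modulo $\chi$ we can define
$$\Gamma_g=g(\bG)(\mathrm{Id}-\Pi).$$
Suppose $g\psi\equiv-1$ modulo $\chi$. Multiplying the first equation of \eqref{eq:free} by $\Gamma_g$ gives $y=p^{\otimes n}+\epsilon\,yM(\eta)\Gamma_g$. So for small $\epsilon$,
\begin{equation}\label{eq:series}
y=\sum_{\ell\geq0}\epsilon^\ell\,p^{\otimes n}\big(M(\eta)\Gamma_g\big)^\ell .
\end{equation}

\subsection{Calculating the coefficients}

For a column vector $\mathbf{v}$ and \emph{any} $g$, define
$$C_{\ell,r}(g,\mathbf{v})=\mbox{the coefficient of $\eta^r$ in } p^{\otimes n}\big(M(\eta)\Gamma_g\big)^\ell\mathbf{v}.$$
The next lemma computes these numbers even when $g$ does not come from positive arrival rates. For $a\in\Off$, let $\mathbf{v}_a$ be the indicator vector of $(a,\ldots,a)$.

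\begin{lem}\label{lem:extract}
Suppose $n,\sigma_j,\ell,r$ are at most $\poly(q)$, and $g',g''\in\mathbb{K}[z]/(\chi)$ have description length $\poly(q)$. With a single-channel \textsc{Success} oracle, every coefficient of the polynomial $\zeta\mapsto C_{\ell,r}(g'+\zeta g'',H)$ can be computed to within $2^{-P}$ in time $\poly(q,P)$. With a single-channel \textsc{State} oracle, the same holds for $C_{\ell,0}(g'+\zeta g'',\mathbf{v}_a)$.
\end{lem}

\begin{IEEEproof}
The functions $z/(i-z)$ for $i\in\{1,\ldots,D\}$ form a basis of $\mathbb{Q}[z]/(\chi)$. Indeed, $z$ and $\prod_i(i-z)$ are invertible modulo $\chi$, and the polynomials $\prod_{l\neq i}(l-z)$ form a basis of the polynomials of degree less than $D$. Call a rational $g$ \emph{admissible} if it is invertible and all coordinates $\hat\lambda_i$ of $-1/g$ in this basis lie in $[1/2,2]$. Such a $g$ defines an actual system for each $\epsilon,\eta>0$.

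\emph{Step 1: Admissible $g$ of description length $\poly(q)$.} Use the maximum absolute row sum norm. The norms of $\bG$ and $H$ are at most $\poly(q)$, and so is that of $M(\eta)$ for complex $|\eta|\leq1/\poly(q)$. Also $\|\Gamma_g\|\leq2^{\poly(q)}$. Let $Y(\epsilon,\eta)$ be the right side of \eqref{eq:series} multiplied by $H$ or $\mathbf{v}_a$. There is then a computable $K=2^{\poly(q)}$ such that $Y$ is analytic and bounded by $K$ for $|\epsilon|,|\eta|\leq1/K$. By Cauchy's inequality, its coefficient of $\epsilon^i\eta^l$ has modulus at most $K^{1+i+l}$.

At positive rational points of this region, the \textsc{Success} oracle gives $Y=yH$ through \eqref{eq:free}. The \textsc{State} oracle gives
$$(1+\vartheta\rho)\,\pi(0;a,\ldots,a)=\frac{y\mathbf{v}_a}{1+\vartheta\eta\,yH/(1+\vartheta\rho)}.$$
For $\epsilon,\eta\leq1/(2K)$ this is within $\eta2^{\poly(q)}$ of $Y(\epsilon,0)$, so a sufficiently small $\eta$ gives $Y(\epsilon,0)$. In both cases the number of bits lost is polynomial in the size of the query.

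Take the divided difference of $Y$ at the nodes $\delta,2\delta,\ldots,(\ell+1)\delta$ in $\epsilon$ and, for \textsc{Success}, at $\delta,\ldots,(r+1)\delta$ in $\eta$. The divided difference of $\epsilon^i$ is $0$ for $i<\ell$, is $1$ for $i=\ell$, and is at most $2^i((\ell+1)\delta)^{i-\ell}$ for $i>\ell$. The same holds for $\eta$. Summing the Cauchy bounds shows that, for $\delta\leq2^{-\poly(q)}$, the result is within $\delta2^{\poly(q)}$ of $C_{\ell,r}$. Choose $\delta=2^{-P-\poly(q)}$. Errors in $Y$ are amplified by at most $(2/\delta)^{\ell+r}$, so $\poly(q,P)$ oracle bits suffice.

\emph{Step 2: General $g$.} The function $\sum_iz/(i-z)$ has no zero with $\operatorname{Re}z<0$, since each $1/(i-z)$ has positive real part there. So it is invertible modulo $\chi$. Its negative inverse $g_0$ is admissible, with all $\hat\lambda_i=1$. Expand $g'-g_0$ and $g''$ in a basis of $\mathbb{K}$ over $\mathbb{Q}$ to write
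$$g'+\zeta g''=g_0+\sum_lt_l(\zeta)g_l .$$
The number of terms is constant, the $g_l$ are rational, and the $t_l$ are affine functions over $\mathbb{K}$.

Multiplication by $g_0$ is an invertible rational $D\times D$ matrix of description length $\poly(q)$, so its inverse has norm at most $2^{\poly(q)}$. Hence $g_0+\sum_lt_lg_l$ is admissible for all rational $t_l$ with $|t_l|\leq2^{-\poly(q)}$. The value of $C_{\ell,r}$ at this element is a polynomial of degree at most $\ell$ in the variables $t_l$. Evaluate it by Step 1 on an equally spaced grid in this small cube, with $\ell+1$ points per variable. Then interpolate and substitute $t_l=t_l(\zeta)$. This uses $\poly(q)$ evaluations and amplifies errors by at most $2^{\poly(q)}$.
\end{IEEEproof}

\subsection{Walks on the eigenvalues}

Write $G=\sum_\kappa\kappa P_\kappa+N$, where the $P_\kappa$ are the spectral projections and $N$ is the nilpotent part. Set $P_z=0$ if $z$ is not an eigenvalue. We have
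\begin{equation}\label{eq:facts}
P_0=\one p,\qquad NP_0=JP_0=0,\qquad X_1P_0=hp,\qquad P_\kappa\one=0\ \mbox{ for }\kappa\neq0.
\end{equation}
The \emph{level} of a tuple of eigenvalues $(\kappa_1,\ldots,\kappa_n)$ is $\sum_j\sigma_j\kappa_j$. Only the zero tuple has level zero, and $\Gamma_g$ vanishes on its component. On a component $P_{\kappa_1}\otimes\cdots\otimes P_{\kappa_n}$ of level $z_0\neq0$, the matrix $\Gamma_g$ acts as $g(z_0+\bN)$, where $\bN=\sum_j\sigma_jN^{(j)}$.

By Hermite interpolation, $g$ can be prescribed independently at each root $z_0$ of $\chi$, modulo the full power of $z-z_0$ that divides $\chi$. Phrases such as ``$g=1$ at $z_0$'' are meant in this sense. Prescriptions at nonzero numbers that are not roots are ignored, since no tuple has such a level.

Expand $p^{\otimes n}(M\Gamma_g)^\ell$ by choosing one summand of \eqref{eq:M} from each factor $M$, and one tuple after it. Call each term a \emph{walk}. A walk starts at the zero tuple. The summand $\bG$ leaves the tuple unchanged, and a summand that belongs to user $j$ can change only $\kappa_j$.

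We now choose the speeds. For $\bx\in\mathbb{Z}^4$ define $\langle\bx\rangle=x_0+x_1L+x_2L^2+x_3L^3$. Here $L\geq4q$ is $q$ times a sufficiently large integer that depends only on $\tau$. User $j$ has a \emph{label} $\be_j\in\mathbb{Z}^4$ and speed $\sigma_j=\langle\be_j\rangle$. For each column $c\in\{1,\ldots,q\}$ there are two users $c^+$ and $c^-$, with labels
$$(q+c,1,0,0)\quad\mbox{and}\quad(-q-c,1,0,0).$$
Part (c) also uses two \emph{helpers} with labels $(0,0,1,0)$ and $(0,0,0,1)$. All speeds are positive integers bounded by $\poly(q)$.

Fix a nonzero eigenvalue $\kappa$, and identify a point $\bx\in\{0,\ldots,2|\Off|q\}^4$ with the level $\kappa\langle\bx\rangle$. Distinct points have distinct levels when $L>2|\Off|q$. Given nonempty sets $\mathcal{N}_1,\ldots,\mathcal{N}_s\subseteq\{1,\ldots,q\}$ with $s\leq|\Off|q$, their \emph{ladder} consists of the points
$$(0,2i,0,0)\ \mbox{ for }0\leq i\leq s,\qquad (q+c,2i-1,0,0)\ \mbox{ for }1\leq i\leq s,\ c\in\mathcal{N}_i.$$
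The second entry is the \emph{rung} of the point.

\begin{lem}\label{lem:ladder}
a) If a step by user $j$ moves the level from point $\bx$ to point $\bx'$, then $\kappa_j$ changes by $t\kappa$, where $\bx'-\bx=t\be_j$.

b) A step within a ladder, or within a translate of a ladder, changes the rung by at most one. The ways to climb from rung $2i-2$ to rung $2i$ in two steps are to choose $c\in\mathcal{N}_i$, add $\kappa$ to the eigenvalue of $c^+$, and then add $\kappa$ to that of $c^-$. Descents are the reverses of climbs.
\end{lem}

\begin{IEEEproof}
The change in $\kappa_j$ is $t\kappa$ for some $t$ in a finite set that depends only on $\tau$. Since $t\sigma_j=\langle\bx'-\bx\rangle$, the number $t$ is rational, say $t_1/t_2$ in lowest terms. The integer vector $t_1\be_j-t_2(\bx'-\bx)$ has entries of size $O(q)$, which is less than $L$, and $\langle\cdot\rangle$ vanishes on it. Reducing modulo $L$ repeatedly shows it is zero. This proves (a).

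Within a ladder the last two entries are constant, so a helper can only have $t=0$. For a user $c^\pm$, the number $t$ is the change of rung. The first entries of ladder points differ by at most $2q$, while $2(q+c)>2q$. So $|t|\leq1$. When $t=\pm1$, the change in the first entry identifies the user. This proves (b).
\end{IEEEproof}

Call $\{1\},\ldots,\{q\}$ the \emph{identity list}. Call the sets $\{c:A_{ic}=1\}$ for $i=1,\ldots,q$ the \emph{list of $A$}.

\subsection{Hardness of state probabilities}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(b)]
Since $pJ\neq0$ and $JP_0=0$, there is a $\kappa\neq0$ with $pJP_\kappa\neq0$. Define $p^{[0]}=p$ and $p^{[i]}=p^{[i-1]}JP_{i\kappa}$. Let $\nu$ be the largest index with $p^{[\nu]}\neq0$, so that $1\leq\nu<|\Off|$. Choose $a$ with $p^{[\nu]}(a)\neq0$.

Use the $n=2q$ users $c^\pm$. Form the ladder of $\nu-1$ copies of the identity list followed by the list of $A$. Its top rung is $n\nu$. Prescribe $g=\zeta$ at the top point, $g=1$ at the other nonzero ladder points, and $g=0$ at all other roots of $\chi$.

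Consider the coefficient of $\zeta^1$ in $C_{n\nu,0}(g,\mathbf{v}_a)$. A contributing walk stays on the ladder and reaches the top within $n\nu$ steps. By Lemma \ref{lem:ladder} it climbs at every step, and so corresponds to a choice of one column from each of the $\nu q$ sets. Each step uses the summand $\vartheta\sigma_jJ^{(j)}$ of the user that moves. A user that moves $i$ times contributes the factor $(\vartheta\sigma_j)^ip^{[i]}(a)$, which is zero if $i>\nu$.

Thus every column must be chosen exactly $\nu$ times. This holds exactly when the last $q$ choices form a permutation. The coefficient is therefore
$$\per(A)\prod_{j=1}^n\Big[(\vartheta\sigma_j)^\nu p^{[\nu]}(a)\Big].$$
The product is known and has modulus at least $2^{-\poly(q)}$. Lemma \ref{lem:extract} and rounding give $\per(A)$.
\end{IEEEproof}

\subsection{Hardness of the success probability}

Each term of $H$ involves only one user, so a contributing walk must now return to level zero. We make it go up one ladder and down another.

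\begin{IEEEproof}[Proof of Theorem \ref{thm:main}(c)]
We have $f(t)=\sum_{\kappa,i}e^{\kappa t}(t^i/i!)\,pJP_\kappa N^ih$. Since $f\not\equiv0$, we can choose $\kappa$, and then the largest $\nu\geq0$, such that
$$f_*=pJP_\kappa N^\nu h\neq0.$$
Again $\kappa\neq0$. Use the users $c^\pm$ and both helpers, so that $n=2q+2$. Prescribe $g$ as follows.
\begin{itemize}
\item The \emph{left side} is the ladder of the list of $A$, translated by $(0,0,1,0)$. Here $g=\zeta$.
\item The \emph{right side} is the ladder of the identity list, translated by $(0,0,0,1)$. Here $g=1$.
\item The \emph{peak} is $(0,2q,1,1)$, with level $z_*=\kappa\sum_j\sigma_j$. Here $g=(z-z_*)^{n\nu}$.
\item At all other roots of $\chi$, $g=0$.
\end{itemize}
Let $C_*$ be the coefficient of $\zeta^{2q+1}$ in $C_{2n-1,n-1}(g,H)$. By \eqref{eq:facts}, the $j$th term of $H$ contributes only if the final tuple is zero outside position $j$. We regard it as one more step, made by user $j$, to level zero.

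\emph{The contributing walks.} Arrange the $4q+3$ stages in a line: the left rungs in increasing order, the peak, and the right rungs in decreasing order. The last two entries of the points, together with Lemma \ref{lem:ladder}(a), show that no step joins the two sides. They also show that zero is joined only to the two bottom rungs and the peak only to the two top rungs, in each case by a helper. With Lemma \ref{lem:ladder}(b), a walk therefore starts at an end of the line, moves at most one stage per step, and finishes at an end before its last step to zero.

The walk has $2n-1=4q+3$ positions on the line. Exactly $2q+1$ are on the left side, so $2q+2$ are not. If it started and finished at the left end, it would visit each of the $2q+1$ left rungs twice. If it started and finished at the right end, it would visit each of the other $2q+2$ stages twice. Both are impossible. So it traverses the line once, in one of the two directions, and moves at every step.

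On the way to the peak, each step raises an eigenvalue by $\kappa$. After the peak, each step lowers an eigenvalue by $\kappa$. The half of the walk that uses the right side moves every user exactly once. All eigenvalues begin and end at zero, so the other half also moves every user exactly once. Hence the columns chosen on the left side form a permutation counted by $\per(A)$. Each such permutation gives one route in each direction.

\emph{The weights.} There are $n-1$ lowering steps before the last one. Since $JP_0=0$, each uses a summand of \eqref{eq:M} with $r\geq1$. We are taking the coefficient of $\eta^{n-1}$, so each uses $r=1$, and every raising step uses $J$. By \eqref{eq:facts}, user $j$ contributes a factor $pJP_\kappa N^{i_j}h$. Here $i_j$ counts the nilpotent factors it receives from the peak and from the matrices $\bG_{-l}$. This factor vanishes for $i_j>\nu$.

The peak supplies $\bN^{n\nu}$, which already has total degree $n\nu$. So only its term
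$$\frac{(n\nu)!}{(\nu!)^n}\prod_j\big(\sigma_jN^{(j)}\big)^\nu$$
survives, and each $\bG_{-l}$ can be replaced by its scalar part. That scalar is the level reached when user $l$ is lowered.

Let $\Omega$ be the product of $\langle\bx\rangle$ over the $2q+1$ points of the right side. For a permutation $\mathbf{c}$ counted by $\per(A)$, let $\Omega_{\mathbf{c}}$ be the same product over the left points it visits. Adding the two directions gives
$$C_*=K_*\sum_{\mathbf{c}}(\Omega+\Omega_{\mathbf{c}}),\qquad K_*=\vartheta^{2n-1}\kappa^{n-1}f_*^{\,n}\,\frac{(n\nu)!}{(\nu!)^n}\prod_{j=1}^n\sigma_j^{\nu+2}.$$
Since $L\geq4q$, we have $\Omega\geq(L^3)^{2q+1}$ and $0<\Omega_{\mathbf{c}}\leq(2L^2)^{2q+1}$. Thus
$$0\leq\frac{C_*}{K_*\Omega}-\per(A)\leq q!\left(\frac2L\right)^{2q+1}\leq\frac18 .$$
The number $K_*\Omega$ is known and has modulus at least $2^{-\poly(q)}$. Lemma \ref{lem:extract} and rounding give $\per(A)$.
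\end{IEEEproof}

\section{Application to test cases}

\subsection{Three-state users}

Let $\Off=\{I,W\}$ and $\On=\{T\}$. The silent moves $I\to W$ and $W\to I$ have rates $\alpha>0$ and $\beta\geq0$. Attempts are made from $W$ at rate $u>0$, and transmissions end at rate $v>0$. The user goes to $I$ with probability $r_0$ after a failure and with probability $r_1$ after a completed file. Otherwise it goes to $W$. Then $p$ is proportional to $(\beta+ur_0,\ \alpha)$ and
$$pJ=p(W)u(r_1-r_0)\,(1,-1),\qquad f(t)=p(W)\frac{u^2}{v}(r_0-r_1)e^{-(\alpha+\beta+ur_0)t}.$$

If $r_0=r_1$, the type is balanced, and \eqref{eq:product} has weights proportional to $(\beta+ur_0,\ \alpha,\ \alpha u/v)$ on $(I,W,T)$. The case $r_0=r_1=0$ with $\beta>0$ gives the distribution in Theorem 2 of \cite{neely}. The case $r_0=r_1>0$ is not reversible, because $T\to I$ has no reverse transition.

If $r_0\neq r_1$ and the parameters are rational, then both \textsc{State} and \textsc{Success} are \#P-hard. This includes types arbitrarily close to those of \cite{neely}. It also includes \emph{cyclic} users, defined by $\beta=0$, $r_0=0$, $r_1=1$.

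A small example shows the mechanism. Take $m=1$, $\theta(0)=1$, one user with $\alpha=u=v=1$ and $\beta=0$, and one class with $\lambda=\mu$. If $r_0=r_1=1$, Corollary \ref{cor:easy} gives $\phi_0=2/5$ for every $\mu$. For a cyclic user, Lemma \ref{lem:free} gives $\phi_0=(2+3\mu)/(5+8\mu)$. The non-persistent traffic now matters through more than its load, and the reduction exploits this dependence.

\subsection{Cyclic users without non-persistent traffic}

\begin{cor}\label{cor:cycle}
Fix $m$ and a rational $\theta$ that satisfies \eqref{eq:theta}. For systems that contain only cyclic users with rational parameters $(\alpha_j,u_j,v_j)$, it is \#P-hard to compute the throughput of a given user to within $2^{-P}$, with $P$ in unary.
\end{cor}

\begin{IEEEproof}
Let $\tau$ be the cyclic type with unit rates. All its rescalings are cyclic, and single-channel \textsc{Success} is \#P-hard for $\tau$. In a single-channel $\tau$-system with $k\geq1$, replace each class $i$ by a cyclic user with parameters $(1/\delta,\lambda_i,\mu_i)$. Flow balance at state $I$ shows that this user is idle with probability at most $\delta\mu_i$.

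Map the new states to the old ones by forgetting whether the replacement users are in $I$ or $W$. Let $\xi$ be the indicator that class $1$ holds the channel, so that $\mathbb{E}_1[\xi]=\lambda_1\phi_0/\mu_1$. Take $\hat\xi$ and $K$ from \eqref{eq:poisson}. The new generator applied to $\hat\xi$ agrees with $\mathbf{Q}_1\hat\xi$, except that the class $i$ arrival term is missing when replacement user $i$ is idle. That term has modulus at most $4K\lambda_i$. Taking expectations shows that the throughput $\gamma$ of the first replacement user satisfies
$$|\gamma-\lambda_1\phi_0|\leq4K\delta\mu_1\sum_i\lambda_i\mu_i.$$
So an exponentially small $\delta$ recovers $\phi_0$. Lemma \ref{lem:one}, applied to the new system, then passes to $m$ channels by adding only cyclic users.
\end{IEEEproof}

\subsection{Users who forget their past at each attempt}

Call a type \emph{renewal} if $U=d\mathbf{u}$ and $F=d\ba_0$ for some distributions $\mathbf{u}$ on $\On$ and $\ba_0$ on $\Off$. Then $\ba_1=\mathbf{u}VR$ is the distribution of the state after a completed file. The \emph{failure wait} and the \emph{completion wait} are the times until the next attempt, starting from $\ba_0$ and $\ba_1$ respectively. These types allow arbitrary phase-type waits and file lengths.

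\begin{cor}\label{cor:renewal}
Fix $m$, a rational $\theta$ that satisfies \eqref{eq:theta}, and a rational renewal type $\tau$. If the two waits have the same distribution, then $\phi_0$ and all throughputs of $\tau$-systems can be computed exactly in polynomial time. Otherwise \textsc{Success} is \#P-hard.
\end{cor}

\begin{IEEEproof}
Put $G_0=E-\diag(d)$, so that $G=G_0+d\ba_0$. The two waits have Laplace transforms $\mathcal{L}_i(z)=\ba_i(z-G_0)^{-1}d$ for $i\in\{0,1\}$. Since $J=d(\ba_1-\ba_0)$ and $h=(\mathbf{u}V\one)d$, the formula for the inverse of a rank one update gives
$$\int_0^\infty e^{-zt}f(t)\,dt=(pd)(\mathbf{u}V\one)\,\frac{\mathcal{L}_1(z)-\mathcal{L}_0(z)}{1-\mathcal{L}_0(z)},\qquad z>0.$$
If the waits differ in distribution, then $f\not\equiv0$ and Theorem \ref{thm:main}(c) applies.

If they agree, replace $\ba_0$ by $\ba_1$. The new type has $J=0$, and (A1) is unaffected. Assumption (A2) holds because every off state leads to an attempt, and hence to every state in the support of $\ba_1$. After a failure, the user affects the system only through the independent wait until its next attempt, and the distribution of this wait has not changed. So, from a common initial state, the attempts and transmissions of all users have the same joint law in both systems. The long term rates therefore agree, and Corollary \ref{cor:easy} computes them.
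\end{IEEEproof}

\section{Conclusion}

For a fixed rational user type that satisfies (A1) and (A2), the equation $pJ=0$ determines the complexity of the steady state probabilities. When it holds, Neely's product form extends, with or without reversibility. When it fails, the problem is \#P-hard for every fixed number of channels. For the cyclic model behind Neely's question, exact throughput cannot be computed in polynomial time unless all \#P problems can.

Two questions remain. The complexity of $\phi_0$ is not settled for unbalanced types that have zero response and are not renewal. Also, the reductions use exponential precision and rates of very different sizes, so they leave open whether unbalanced systems can always be approximated efficiently to inverse polynomial error.

\end{document}
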